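# The Optimal Error Curve for Crawling Power-Law Degree Distributions with Visible and Invisible In-Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murai, Ribeiro, Towsley and Wang explain the accuracy of their random walk sampler, DUFS, through the error curves of uniform node and uniform edge sampling on power-law networks. We determine how far any adaptive crawler can lower these curves. Our networks are directed configuration multigraphs with $n$ nodes. Out-degrees follow a power law of known exponent $\beta>2$, $\beta\ne3$, and in-degrees are comparable to out-degrees. A query returns a full neighbor list, and the budget is $n^\alpha$ with $0<\alpha<1$.

Away from boundary exponents, we find the minimax normalized error over the out-degrees in $[d,2d)$, up to polylogarithmic factors, for every polynomial scale $d$. For $\beta>3$, estimating every mass accurately takes $n^{1-1/\beta+o(1)}$ queries when in-edges are visible, so edge sampling has the optimal exponent. It takes $n^{\beta/(\beta+1)+o(1)}$ queries when they are invisible. For $\beta<3$, a crawler that stratifies nodes by their links with hubs needs polynomially fewer queries than edge sampling, even without in-edges. Both optimal exponents jump at $\beta=3$, and they coincide exactly when $\beta\le1+\sqrt2$.

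## 1. Introduction

The degree distribution is among the first statistics reported about a network. When the network can be reached only through queries, the distribution must be estimated from a small fraction of its nodes. Its masses span many orders of magnitude, so accuracy is measured at each degree by the normalized root mean square error (NRMSE).

Random walks are a common tool for this task. Directed Unbiased Frontier Sampling (DUFS) [Murai et al. 2017] combines coordinated walkers with uniform jumps, and it applies whether or not a node reveals its incoming edges. On log-log axes, its NRMSE rises with the degree and then falls. Murai et al. trace this shape to uniform edge sampling, whose error peaks where individual degrees begin to occur only once.

Their analysis concerns two fixed sampling designs. A crawler has more options, because each query returns an entire neighbor list. We ask which parts of the error curve are unavoidable, and how the answer depends on the visibility of in-edges.

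**Contributions.** All results concern the randomly wired power-law networks of Section 2, with comparable in- and out-degrees and polynomially sublinear budgets.

1. *Lower bounds for all crawlers:* we bound the error of every adaptive method, including DUFS with any parameters and any estimator. With invisible in-edges, no method has a polynomially smaller minimax error than the better of uniform node sampling and the estimate zero, up to an explicit degree.

2. *Hub-Stratified Sampling (HSS):* we give a crawler that meets these bounds at all degree scales simultaneously, up to polylogarithmic factors and away from boundary exponents.

3. *The budget for the whole distribution:* we obtain the exact exponent $\alpha^*$ at which the NRMSE can be made to vanish at every occurring degree (Table I).

**Table I.** Budget exponent for estimating all masses.

| | $2<\beta<3$ | $\beta>3$ | example: $\beta=5/2$ |
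|---|---|---|---|
| uniform node sampling | $1$ | $1$ | $1$ |
| uniform edge sampling | $1-\frac1\beta$ | $1-\frac1\beta$ | $3/5$ |
| optimal, visible in-edges | $\max\{\frac1\beta,\frac{(\beta-2)^2}{\beta-1}\}$ | $1-\frac1\beta$ | $2/5$ |
| optimal, invisible in-edges | $\max\{\frac1\beta,\frac{\beta(\beta-2)}{\beta^2-\beta-1}\}$ | $\frac{\beta}{\beta+1}$ | $5/11$ |

**Outline.** Section 2 defines the model and Section 3 recalls the two sampling benchmarks. Section 4 presents HSS and its estimators. Section 5 states the optimal error curve, and Section 6 considers crawlers that pay for each edge. Related work and conclusions are in Sections 7 and 8. The lower bound is proved in the appendix.

## 2. Terminology and Setting

The node set is $V=\{1,\dots,n\}$. Node $v$ has out-degree $x_v\ge1$ and in-degree $y_v\ge0$, where $\sum_vx_v=\sum_vy_v=L$. The network is drawn from the *directed configuration model*: the $L$ out-stubs are matched to the $L$ in-stubs by a uniform bijection. Loops and parallel edges are kept.

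Let $n_i$ be the number of nodes of out-degree $i$, let $\theta_i=n_i/n$, and let $H_t=\{v:x_v\ge t\}$. For $S\subseteq V$, put $X(S)=\sum_{v\in S}x_v$.

Fix $\beta>2$ and set $\lambda=(\ln n)^2$. The class $\mathcal P_\beta$ consists of the degree sequences that satisfy:

- **(P1)** $nt^{1-\beta}/\lambda-1\le|H_t|\le\lambda nt^{1-\beta}$ for all $t\ge1$;
- **(P2)** for each $i$, either $n_i=0$ or $n_i\ge ni^{-\beta}/\lambda$;
- **(P3)** $x_v/\lambda-1\le y_v\le\lambda x_v$ for all $v$.

The first two conditions describe a power law whose largest degrees may occur only once. They leave the individual masses unknown. The third makes in-degree a rough guide to out-degree.

We write $f\lesssim g$ if $f\le\lambda^{O(1)}g$, and $f\ll g$ if $f\le n^{-\Omega(1)}g$. Constants may depend on the fixed exponents, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

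### Input scenarios

A query at $v$ returns the targets of its out-edges, with multiplicity. In the *visible* scenario it also returns the sources of its in-edges. In the *invisible* scenario it does not. The degrees of neighbors are not returned.

A *crawler* knows $n$ and $\beta$, makes at most $B=\lfloor n^\alpha\rfloor$ adaptive queries, and outputs estimates $\hat\theta_i$. Here $0<\alpha<1$ is fixed. Revisits are free, as in [Murai et al. 2017]. Our lower bounds allow queries at arbitrary nodes. HSS queries only uniform nodes and nodes it has already seen, and it tolerates any constant cost per uniform node.

For $n_i>0$, define
$$\mathrm{NRMSE}(i)=\frac{\sqrt{E[(\hat\theta_i-\theta_i)^2]}}{\theta_i},$$
where the expectation is over the matching and the crawler's coins. The *minimax error at scale $d$* is
$$R(B,d)=\inf_{\text{crawler}}\ \sup_{\mathcal P_\beta}\ \max_{d\le i<2d,\ n_i>0}\mathrm{NRMSE}(i).$$

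## 3. Background

### 3.1 Uniform node and uniform edge sampling

With $B$ independent uniform nodes, the squared NRMSE is $(1/\theta_i-1)/B$. With the sources of $B$ independent uniform edges and known $L$, it is $(L/(in_i)-1)/B$. These are the directed forms of the expressions in [Murai et al. 2017, Section 5.4].

Suppose that the occurring degrees have $\theta_i\approx\max\{i^{-\beta},1/n\}$. Below degree $n^{1/\beta}$, the two expressions grow like $i^\beta/B$ and $i^{\beta-1}/B$. Above it, the first stays near $n/B$ and the second falls like $n/(iB)$. Their peaks give the first two rows of Table I.

### 3.2 Concentration and degree sums

The membership indicators of a uniform subset of fixed size are negatively associated. So are nondecreasing functions of disjoint groups of them, which therefore have nonpositive covariances [Joag-Dev and Proschan 1983]. Sums of negatively associated indicators obey the Chernoff bounds [Dubhashi and Ranjan 1998]. In particular, such a sum $Z$ satisfies, w.o.p.,
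$$EZ/2-\lambda\le Z\le2EZ+\lambda.\tag{1}$$

Summing or integrating (P1) gives $n\le L\le\lambda^2n$ and
$$\frac{nt^{2-\beta}}{2\lambda}\le X(H_t)\lesssim nt^{2-\beta}\qquad(1\le t\ll n^{1/(\beta-1)}),\tag{2}$$
$$\sum_v\min\{1,(x_v/t)^2\}\lesssim nt^{1-\beta}\qquad(\beta<3,\ t\ge1).\tag{3}$$

## 4. Hub-Stratified Sampling: a method that uses entire neighbor lists

Put $\alpha_0=(\beta-2)^2/(\beta-1)$. We distinguish two regimes and define two degree thresholds in each.

- The **hub regime** is $\beta<3$ and $\alpha>\alpha_0$. Here $h=(n/B)^{1/(\beta-1)}$ and $u=h^{\beta-2}$.
- The **sampling regime** is $\beta>3$, or $\beta<3$ and $\alpha<\alpha_0$. Here $u=h=n/B$.

Roughly speaking, the crawler can learn the name of every node of out-degree above $u$, and it can afford to query every node of out-degree above $h$. Section 4.1 describes how it does so. Section 4.2 turns its observations into estimates.

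### 4.1 The HSS algorithm

Let $e(S,v)$ be the number of edges from $S$ to $v$. After querying $S$, the crawler knows the *candidate set*
$$K(S,t)=\Big\{v:\ e(S,v)\ge\frac{tX(S)}{8\lambda^3n}\Big\}.$$

**Lemma 4.1.** *Let a nonempty set $S$ be chosen independently of the matching. W.o.p., for every $t\ge\lambda^5n/X(S)$,*
$$H_t\subseteq K(S,t)\subseteq H_{t/(32\lambda^4)}.$$
*In particular, $|K(S,t)|\le\lambda n\,(32\lambda^4/t)^{\beta-1}$.*

*Proof.* Let $\xi=X(S)/n\le\lambda^2$, so that $\xi t\ge\lambda^5$ and $t\ge\lambda^3$. The count $e(S,v)$ is hypergeometric, with mean between $\xi y_v/\lambda^2$ and $\xi y_v$. Apply (1) to every $v$.

If $x_v\ge t$, then (P3) gives $y_v\ge t/(2\lambda)$. Hence $e(S,v)\ge\xi t/(4\lambda^3)-\lambda\ge\xi t/(8\lambda^3)$.

If $v\in K(S,t)$, then $2\xi\lambda x_v+\lambda\ge\xi t/(8\lambda^3)$, so $x_v\ge t/(32\lambda^4)$. The size bound follows from the upper bound in (P1), which holds trivially for thresholds below one. ∎

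Set $B_1=\lfloor B/\lambda\rfloor$ and $\Lambda=\lambda^{14}$. In the hub regime, let $t_0=n^{(\beta-2)/(\beta-1)+\epsilon}$. Choose the constant $\epsilon>0$ so that $t_0\ll n^{1/(\beta-1)}$ and $t_0^{\beta-2}\ll B$, which is possible because $\beta<3$ and $\alpha>\alpha_0$. Define
$$t_1=\max\{\lambda^7h,\ \lambda^5n/t_0\},\qquad t_{j+1}=\max\{\lambda^7h,\ \lambda^7t_j^{\beta-2}\}\quad(j\ge1).$$
All these thresholds are $\ll n^{1/(\beta-1)}$. Since $\beta-2<1$, we have $t_J=\lambda^7h$ for some constant $J$.

> **Algorithm 1: Hub-Stratified Sampling**
>
> 1. Query a uniform set $S_0$ of $B_1$ nodes. Follow one uniform out-edge of each and query its target. If in-edges are visible, also follow one uniform in-edge of each node of $S_0$ that has one, and query its source.
> 2. In the sampling regime, query all of $K(S_0,\lambda^5n/B_1)$ and stop.
> 3. In the hub regime, let $S$ consist of one queried node of largest out-degree. For $j=1,\dots,J$, query all of $K(S,t_j)$ and replace $S$ by $K(S,t_j)\cap H_{t_j}$. Call the final set $H$.
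> 4. For each $t=2^j\Lambda u\le n$, $j\ge0$, query $B_1$ independent uniform members of $K(H,t)$.
> 5. If in-edges are visible, let $U$ be the set of nodes with at least two edges into $H$. Query $B_1$ independent uniform members of $U$.
>
> Empty sets are skipped. If a candidate set in step 2 or 3 has more than $B_1$ members, halt and output zero.

The algorithm makes $O(B_1\log n)=o(B)$ queries.

**Lemma 4.2.** *W.o.p., HSS does not halt early and queries every node of out-degree at least $\Lambda h$. In the hub regime, w.o.p. $H=H_{\lambda^7h}$.*

*Proof.* In the sampling regime, $X(S_0)\ge B_1$, so Lemma 4.1 applies. The candidate set contains $H_{\Lambda h}$ and has size $\lesssim B(B/n)^{\beta-2}\ll B$.

In the hub regime, the out-edges followed in step 1 reach a uniform set of $B_1$ in-stubs. By (2) and (P3), a fraction $\gtrsim t_0^{2-\beta}$ of all in-stubs belongs to $H_{t_0}$. By (1), a node of $H_{t_0}$ is queried w.o.p.

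Apply Lemma 4.1 simultaneously to all $n$ singletons and to the fixed sets $H_{t_1},\dots,H_{t_J}$. The first round then finds $H_{t_1}$. By (2), $t_{j+1}\ge\lambda^5n/X(H_{t_j})$, so each later round finds the next set. Every threshold is at least $\lambda^7h$. Hence every candidate set has size at most $\lambda B(32/\lambda^3)^{\beta-1}\le B_1$. ∎

### 4.2 Estimation

**Theorem 4.3.** *In either regime, the observations of HSS yield estimates with the following guarantees. For every sequence in $\mathcal P_\beta$ and every $i$ with $n_i>0$, $\mathrm{NRMSE}(i)^2$ is at most one, and it is*

- **(a)** *$\lesssim i^\beta/B$;*
- **(b)** *$\lesssim i^{\beta-1}/B$, if in-edges are visible;*
- **(c)** *$\lesssim i^{\beta-2}u^{3-\beta}/B$, in the hub regime with visible in-edges and $i\le\Lambda u$;*
- **(d)** *$\lesssim i/B$, in the hub regime with $i\ge\Lambda u$;*
- **(e)** *$n^{-\omega(1)}$, if $i\ge\Lambda h$.*

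*Proof.* We give one estimator for each bound. At each degree, HSS uses the one with the best guarantee, or outputs zero, which has NRMSE one. All estimates are clipped to $[0,1]$. Since $\theta_i\ge1/n$, events of probability $n^{-\omega(1)}$ are negligible. In the hub regime we may therefore analyze steps 4 and 5 with the fixed set $H=H_{\lambda^7h}$.

*(a)* Use the fraction of $S_0$ that has out-degree $i$. Its relative variance is at most $1/(B_1\theta_i)$, and (P2) gives the bound.

*(b)* Every node of $H_{2\lambda}$ has an in-edge, so w.o.p. step 1 follows $m\gtrsim B$ in-edges. Given $S_0$, they reach a uniform set of $m$ out-stubs.

The average of $1/x_v$ over their sources has mean $\mu=n/L$ and variance at most $1/m$. Clip this average to $[\lambda^{-2},1]$ to obtain $\hat\mu$. Then $\mu/\hat\mu\lesssim1$ and
$$E[(\mu/\hat\mu-1)^2]\lesssim1/B.\tag{4}$$
The fraction $f_i$ of sources with out-degree $i$ has mean $i\theta_i\mu$. Its relative variance is at most $1/(mi\theta_i\mu)\lesssim i^{\beta-1}/B$. With (4), this proves the bound for the usual edge-based estimator $f_i/(i\hat\mu)$.

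*(c)* The case $i=1$ follows from (b), so let $i\ge2$. The out-stubs matched into $H$ form a uniform set of size $M=\sum_{v\in H}y_v$. By (2) and (P3), the ratio $\sigma=M/L$ satisfies $1/u\lesssim\sigma\lesssim1/u$.

Let $\kappa_v$ count the edges from $v$ into $H$. Put $w_v=\kappa_v(\kappa_v-1)$ and $W_i=\sum_{v:x_v=i}w_v$. Then
$$EW_i=n_i\,i(i-1)\frac{M(M-1)}{L(L-1)}\gtrsim n_i(i/u)^2.\tag{5}$$
If $x_v=i$, the falling factorials of $\kappa_v$ satisfy $E(\kappa_v)_j\le(\sigma i)^j$. Since $w_v^2=(\kappa_v)_4+4(\kappa_v)_3+2(\kappa_v)_2$ and $\sigma i\lesssim1$, negative association gives
$$\operatorname{Var}W_i\le E\sum_{v:x_v=i}w_v^2\lesssim n_i(i/u)^2.\tag{6}$$
Also $E|U|\le\sum_v\min\{1,(\sigma x_v)^2\}$. By (3) and (1), w.o.p. $|U|\lesssim nu^{1-\beta}$, where we use $nu^{1-\beta}\ge B$.

Let $\hat W_i$ be $|U|$ times the average of $w_v\mathbf 1\{x_v=i\}$ over the sample of step 5, or zero if $U$ is empty. Given the graph, it has mean $W_i$ and variance at most $(|U|/B_1)\sum_{v:x_v=i}w_v^2$. By (5), (6) and (P2),
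$$E\Big[\Big(\frac{\hat W_i}{EW_i}-1\Big)^2\Big]\lesssim\Big(1+\frac{nu^{1-\beta}}B\Big)\frac{u^2}{n_ii^2}\lesssim\frac{i^{\beta-2}u^{3-\beta}}B.$$
Output
$$\hat\theta_i=\frac{\hat W_i\,(n/\hat\mu)^2}{n\,i(i-1)M(M-1)}.$$
By (4), using $(n/\hat\mu)^2$ in place of $L(L-1)$ costs a polylogarithmic factor and an additive term $\lesssim1/B$.

*(d)* Take the threshold $t$ of step 4 with $t\le i<2t$. By (2), $t\ge\lambda^5n/X(H)$. Thus w.o.p. $K=K(H,t)$ contains every node of out-degree $i$, and $|K|\lesssim ni^{1-\beta}$.

Output $|K|/n$ times the fraction of the sample from $K$ that has out-degree $i$. Given such a graph, this estimate is unbiased, with relative variance at most $|K|/(B_1n_i)\lesssim i/B$. It uses no in-degrees.

*(e)* Count the queried nodes of out-degree $i$ and apply Lemma 4.2. ∎

## 5. Results on the limits of degree distribution estimation

We first show that Theorem 4.3 is tight scale by scale. We then derive the budget needed for the entire distribution.

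### 5.1 Optimal relationship between NRMSE and out-degree

**Table II.** The function $\varphi(d)$.

| regime | range | visible in-edges | invisible in-edges |
|---|---|---|---|
| sampling | $d\ll u=h$ | $d^{\beta-1}$ | $d^\beta$ |
| hub | $d\ll u$ | $\min\{d^{\beta-1},\,d^{\beta-2}u^{3-\beta}\}$ | $d^\beta$ |
| hub | $u\ll d\ll h$ | $d$ | $d$ |

**Theorem 5.1.** *Fix $(\beta,\alpha)$ in either regime, and let $d=\lceil n^\delta\rceil$ for a fixed $0<\delta<1/(\beta-1)$. In each range of Table II, there are constants $c,A>0$ such that*
$$c\min\Big\{1,\frac{\varphi(d)}{\lambda^AB}\Big\}\ \le\ R(B,d)^2\ \le\ \min\Big\{1,\frac{\lambda^A\varphi(d)}B\Big\}.$$
*If $d\gg h$, then $R(B,d)=n^{-\omega(1)}$.*

The upper bounds follow from Theorem 4.3. The lower bound is proved in Appendix A.

In the sampling regime, the optimal curve below $h$ is that of edge sampling when in-edges are visible and that of node sampling when they are not. Both are capped at one.

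In the hub regime with visible in-edges, the uncapped curve has three log-log slopes. It follows the edge sampling slope $(\beta-1)/2$ up to degree $u^{3-\beta}$. It then has slope $(\beta-2)/2$ up to $u$, and slope $1/2$ up to $h$. With invisible in-edges, it follows the node sampling slope $\beta/2$ up to $u$, where it drops onto the visible curve.

### 5.2 Budget needed for the whole distribution

**Corollary 5.2.** *Let $\beta>2$, $\beta\ne3$, and let $\alpha^*$ be the optimal exponent listed in Table I for the given scenario.*

- *If $\alpha>\alpha^*$, HSS has $\max_{i:n_i>0}\mathrm{NRMSE}(i)\le n^{-\Omega(1)}$ throughout $\mathcal P_\beta$.*
- *If $\alpha<\alpha^*$, every crawler has $\max_{i:n_i>0}\mathrm{NRMSE}(i)=\Omega(1)$ on some sequence in $\mathcal P_\beta$.*

*Proof.* Suppose first that $\beta<3$ and $\alpha<\alpha_0$. Then $h\gg n^{1/(\beta-1)}$. Taking $\delta$ close to $1/(\beta-1)$ gives $\varphi(d)\gg B$, so the error is $\Omega(1)$.

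In the hub regime, Theorem 4.3 bounds every squared error by $\lambda^{O(1)}\Phi/B$. Here $\Phi=h$ with visible in-edges and $\Phi=\max\{h,u^\beta\}$ without them. Conversely, if $\Phi\gg B$, Theorem 5.1 at a scale just below $h$ or $u$ gives error $\Omega(1)$. Now
$$h\ll B\iff\alpha>\frac1\beta,\qquad u^\beta\ll B\iff\alpha>\frac{\beta(\beta-2)}{\beta^2-\beta-1},$$
and the last fraction exceeds $\alpha_0$. If $\alpha=\alpha_0<\alpha^*$, apply the lower bound with a slightly larger budget.

For $\beta>3$, the same argument applies with $\Phi=(n/B)^{\beta-1}$ and $\Phi=(n/B)^\beta$, respectively. For the lower bound, take $\delta$ just below $\min\{1-\alpha,1/(\beta-1)\}$. ∎

The visible exponent equals $1/\beta$ up to the root $\beta\approx2.802$ of $\beta(\beta-2)^2=\beta-1$. The invisible exponent equals $1/\beta$ up to $\beta=1+\sqrt2$, and beyond that point it exceeds the visible one. At $\beta=3$, the visible exponent jumps from $1/2$ to $2/3$, and the invisible exponent jumps from $3/5$ to $3/4$.

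## 6. Discussion: accuracy in the absence of full neighbor lists

HSS gains its advantage by reading the long list of a hub at unit cost. If each edge must be paid for, the benchmark curves become lower bounds for every $\beta>2$.

**Proposition 6.1.** *Suppose that a query returns only a node's out-degree, its in-degree if visible, and one visible edge chosen by its position in the list. Let $\beta>2$, $0<\alpha<1$ and $0<\delta<\min\{1-\alpha,1/(\beta-1)\}$. Then the lower bound of Theorem 5.1 holds with $\varphi(d)=d^{\beta-1}$ for visible in-edges and $\varphi(d)=d^\beta$ for invisible in-edges.*

The proof is at the end of Appendix A.

The guarantees of HSS also rely on random wiring and on (P3), and the first round of step 3 counts parallel edges. We do not claim them for simple graphs or measured networks, and the logarithmic factors have not been optimized. Our theorems do not cover linear budgets, such as the budget $0.1|V|$ in the experiments of [Murai et al. 2017].

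## 7. Related Work

**Sampling methods for degree distributions.** Ribeiro and Towsley [2010; 2012] compare the errors of node, edge and random walk sampling. Ribeiro et al. [2012] and Murai et al. [2017] develop walks for invisible in-edges. These works analyze particular designs. Murai et al. [2013] and Antunes et al. [2018] study the in-degree distribution, where even the degree of a queried node is hidden.

**Query complexity.** The closest general bounds we know concern the cumulative degree histogram, with multiplicative slack in both the degree and the count. Eden et al. [2018] estimate it with $\tilde O(n^{1-1/\beta})$ queries on sparse power-law graphs. Bishnu et al. [2025] show that, when edge samples are also available, its worst-case complexity is the number of edges divided by the h-index, up to logarithms. Both use single-neighbor queries, and neither determines the error of individual masses. Tětek and Thorup [2022] study edge sampling and counting with full neighborhood access. Kanade et al. [2017] prove crawling lower bounds for network size.

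**Finding hubs.** Selecting nodes by the number of observed links to them is an established idea [Kumar et al. 2008; Avrachenkov et al. 2014]. Step 3 of HSS iterates the two-stage procedure of the latter paper. Mihail et al. [2006] show that neighbor lists let a walk discover much of a power-law graph in sublinear time.

**Lower bound techniques.** Our proof combines Le Cam's two-point method with moment matching, as used for support size by Raskhodnikova et al. [2009] and Wu and Yang [2019]. Peng and Wang [2023] apply moment matching to property testing with invisible in-edges. We expose the matching through independent random ranks on stubs, following Janson and Luczak [2009].

## 8. Conclusion

We determined the minimax NRMSE curve for crawling the out-degree distribution of randomly wired power-law networks with comparable in- and out-degrees. The result holds up to polylogarithmic factors and away from boundary exponents. For estimating all masses with visible in-edges, the edge sampling benchmark has the optimal budget exponent when $\beta>3$, and it can be improved polynomially when $2<\beta<3$. Outside the excluded case $\beta=3$, hiding the in-edges raises the optimal exponent exactly when $\beta>1+\sqrt2$.

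## Appendix A. The lower bound and its proof

We reveal a random set of stubs in advance, large enough to supply every edge that the crawler will discover. This reduces crawling to querying independent nodes. We then change the mass of one degree in a way that the revealed stubs cannot detect.

Throughout, $d$ lies in a range of Table II.

### A.1 Hard degree distributions

Start from the out-degree law proportional to $x^{-\beta}$ on $1\le x\le\Delta=\lfloor n^{1/(\beta-1)}\rfloor$. Let $I=[d,2d)$, and let $P=\Theta(d^{1-\beta})$ be its mass. We will only redistribute mass within $I$.

Each node independently receives a *type* $(x,z)$, consisting of $x$ out-stubs and $z$ *slots*, where $x\le z\le3x$. Outside $I$ we take $z=x$. The out-stubs are mapped to slots by a uniform injection, and $y_v$ is the number of occupied slots of $v$. Given all the pairs $(x_v,y_v)$, the graph follows the directed configuration model.

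Let $r$ be a large constant, chosen in Lemma A.4. Select
$$g=\big\lfloor\min\{d/(r+1),\ nP/\lambda\}\big\rfloor$$
disjoint *groups* $\{a,\dots,a+r\}\subset I$, and give each group mass $P/g$. We define a law $p$, and a law $p'$ that differs from it in one group by a parameter $0<\eta\le1/4$.

**Construction 1.** In each group, type $(a+j,a+j)$ has conditional probability $2^{-r}\binom rj$ for $0\le j\le r$. In the perturbed group, $p'$ multiplies this probability by $1+(-1)^j\eta$. Set $C=1$.

**Construction 2.** For $0\le j\le r$, let $z_j=2d+j\lfloor d/r\rfloor$ and $c_j=\prod_{l\ne j}z_l/(z_l-z_j)$. Lagrange interpolation gives
$$\sum_jc_jF(z_j)=F(0)\quad\text{for every polynomial $F$ of degree at most $r$}.\tag{7}$$
In particular $\sum_jc_j=1$. Set $C=\sum_j|c_j|$, which is bounded in terms of $r$.

In each group, type $(a+e,z_j)$ with $e\in\{0,1\}$ has conditional probability $|c_j|/(2C)$. In the perturbed group, $p'$ multiplies this probability by $1+(-1)^e\eta\operatorname{sign}(c_j)$.

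Both perturbations preserve the mass of the group and multiply the mass of its first degree $a$ by $1+\eta/C$.

We use Construction 1 for visible in-edges, and Construction 2 for invisible in-edges with $d\ll u$. The remaining invisible case follows from the visible one, since a crawler may ignore in-edges.

**Lemma A.1.** *Under $p$ and under $p'$, the degree sequence lies in $\mathcal P_\beta$ w.o.p.*

*Proof.* We have $\Pr(x\ge t)=O(t^{1-\beta})$, with a matching lower bound for $t\le\Delta/2$. Every possible out-degree $i$ has probability $\Omega(i^{-\beta})$. Given the types, $y_v$ is hypergeometric with mean at least $x_v/3$, and $y_v\le3x_v$.

Hence each lower bound in (P1)–(P3) is either automatic or concerns a count of mean $\Omega(\lambda)$. Such a count exceeds half its mean w.o.p., which suffices. For $t\le\Delta$, the upper bound in (P1) is at least $\lambda$ and is $\Omega(\lambda)$ times the mean, so it also holds w.o.p. For $t>\Delta$, the set $H_t$ is empty. A union bound completes the proof. ∎

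### A.2 From crawling to independent queries

*Mark* each slot independently with probability $s$. In the visible scenario, also mark each out-stub in this way. We take
$$s=\begin{cases}\lambda/u&\text{in the hub regime, or if }\beta>3,\\ n^{-1/(\beta-1)-\epsilon}&\text{if }\beta<3\text{ and }\alpha<\alpha_0.\end{cases}$$
In the second case, the constant $\epsilon>0$ is small enough that $B^{1/(\beta-2)}\ll sn$. In all cases $1/n\ll s\ll1$, and $sd\ll1$ whenever $d\ll u$.

The *preview* $k_v$ is the number of marked slots of $v$, paired in the visible scenario with its number of marked out-stubs. Let $|k_v|$ be its total number of marks. A *preview algorithm* sees all previews and then adaptively learns $x_v$ for at most $B$ nodes.

Write $q$ and $q'$ for the laws of $(x_v,k_v)$ under $p$ and $p'$. These pairs are independent across nodes. Thus, under $p$, a new query at $v$ returns a draw from $q(\cdot\mid k_v)$, whatever the history.

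If $|k|\le1$, then $\Pr(k\mid x,z)\le(3sx)^{|k|}$. The nodes of out-degree one alone give $q(k)=\Omega(s^{|k|})$. Therefore
$$q(x\mid k)=O\big(x^{|k|}p(x)\big)\qquad(|k|\le1),\tag{8}$$
and likewise under $p'$.

**Lemma A.2.** *Under either law, the total out-degree of the nodes queried by any preview algorithm is at most $sn/8$ with probability $1-o(1)$.*

*Proof.* In the hub regime, the total is at most $Bh+X(H_h)$. This has expectation $O(n/u)=o(sn)$, and Markov's inequality applies.

Let $\beta>3$, so that $sn=\lambda B$. By (8), the queries with $|k|\le1$ contribute $O(B\,E[x^2])=O(B)$ in expectation. Fix $0<\gamma<\min\{1,\beta-3\}$. All nodes with $|k|\ge2$ together contribute, in expectation, at most
$$nE\big[x\min\{1,(3sx)^2\}\big]\le nE\big[x(3sx)^{1+\gamma}\big]=O(ns^{1+\gamma}).$$
Both terms are $o(sn)$.

Finally, let $\beta<3$ and $\alpha<\alpha_0$. The expected number of nodes with $|k|\ge2$ is
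$$O(ns^2\Delta^{3-\beta})=O(n^{-2\epsilon}).\tag{9}$$
Put $T=(\lambda B)^{1/(\beta-2)}\ll sn$. By (8), the probability that some query with $|k|\le1$ returns $x\ge T$ is $O(BT^{2-\beta})=o(1)$. The other queries with $|k|\le1$ contribute $O(BT^{3-\beta})=O(T/\lambda)$ in expectation. ∎

**Lemma A.3.** *Every crawler can be simulated by a preview algorithm that, under both $p$ and $p'$, reproduces its output with probability $1-o(1)$. The algorithm does not depend on the perturbation.*

*Proof.* Give each slot and out-stub an independent uniform rank in $[0,1]$. Let the marks correspond to ranks at most $s$.

Expose edges as the crawler runs. When it queries $v$, match each unmatched out-stub of $v$ to the unmatched slot of least rank. In the visible scenario, where $z=x$ at every node, then match each unmatched slot of $v$ to the unmatched out-stub of least rank.

Any history of matched pairs is unchanged by permuting the ranks of the slots that remain unmatched. The same holds for out-stubs. Each new partner is therefore uniform among those available, and the process has the correct law.

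Given the types and previews, the owners of the marked slots, listed by rank, form a uniform ordering of a multiset determined by the previews. The same is true of marked out-stubs. A preview algorithm can draw these orderings itself. The positions of the marks within a node are uniform. They matter only in the visible scenario, and only once the node is queried, so they can be drawn when $x_v$ is learned.

The algorithm can thus run the process until it needs a marked partner and none remains. In that event it stops and outputs zero. With probability $1-o(1)$, there are at least $sn/2$ marks of each required kind. Each exposed edge uses at most one mark of each kind, and a query at $v$ exposes at most $2x_v$ edges. By Lemma A.2, the marks run out with probability $o(1)$. ∎

### A.3 Information obtained from the queries

**Lemma A.4.** *For a large enough constant $r$, we have $\sum_k|q(k)-q'(k)|\le n^{-2}$. In Construction 2, we also have*
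$$\sum_x\sum_{k\ge1}|q(x,k)-q'(x,k)|\le n^{-2}.$$

*Proof.* Measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative.

In Construction 1, the preview of a node of out-degree $x$ has generating function $\psi^x$, where $\psi=(1-s+s\zeta_1)(1-s+s\zeta_2)$. The perturbation changes the generating function of the preview law by $(\eta P/g)\,\psi^a(1-\psi)^r$. Its norm is at most $(4s)^r$, and $s\ll1$.

In Construction 2, the law of $z$ is unchanged, so the preview law is unchanged. At out-degree $a+e$, the change has generating function $(-1)^e\eta P/(2Cg)$ times
$$\sum_jc_j\big(1+s(\zeta-1)\big)^{z_j}=1+\sum_{l>r}s^l(\zeta-1)^l\sum_jc_j\binom{z_j}l,$$
where we used (7). The leading $1$ affects only $k=0$. The remainder has norm at most $C\sum_{l>r}(6sd)^l$, and $sd\ll1$. ∎

Call a query *informative* if its node has out-degree in $I$. In Construction 2, require in addition that its preview be zero.

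**Lemma A.5.** *Under $p$, any preview algorithm makes at most $Q$ informative queries in expectation, where*
$$1\le Q\lesssim1+Bd/\varphi(d)\qquad\text{and}\qquad Q\ll nP.$$

*Proof.* In Construction 2, (8) gives the bound $O(Bd^{1-\beta})$. In Construction 1 with $u\ll d\ll h$, the trivial bound $B$ suffices.

It remains to treat Construction 1 with $d\ll u$. By (8), the queries with $|k|\le1$ contribute $O(Bd^{2-\beta})$. For those with $|k|\ge2$ there are three cases.

- If $s=\lambda B/n$, the expected number of all such nodes with out-degree in $I$ is $O(nP(sd)^2)=O(\lambda^2Bd^{2-\beta}\cdot dB/n)$. This is $o(Bd^{2-\beta})$.
- If $\beta<3$ and $\alpha<\alpha_0$, their expected number is $o(1)$ by (9).
- In the hub regime, choose a constant $J_0$ with $n(4sd)^{J_0}\le1$. Nodes with $|k|\ge J_0$ then contribute at most one. If $2\le|k|<J_0$, the out-degrees in $[1/s,2/s]$, which lie between $2d$ and $\Delta$, give $q(k)=\Omega(s^{\beta-1})$. Hence
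$$q(I\mid k)=O\big(P(sd)^{|k|}s^{1-\beta}\big)=O\big((sd)^{3-\beta}\big)\lesssim(d/u)^{3-\beta}.$$

Each case gives the stated bound on $Q$.

For the last claim, $nP\gg1$ because $\delta<1/(\beta-1)$. In the sampling regime, $Bd/\varphi(d)\le Bd^{2-\beta}\ll nP$ because $d\ll n/B$. In the hub regime, $Bd/\varphi(d)\le B\ll nP$ because $d\ll h$. ∎

### A.4 Completing the proofs

*Proof of the lower bound in Theorem 5.1.* Fix a crawler and its simulating preview algorithm. By Lemma A.5, some group receives at most $Q/g$ informative queries in expectation under $p$. Let $p'$ perturb this group, with
$$\eta^2=\tfrac1{16}\min\{1,g/Q\}.$$
Put $\rho=q'/q-1$ on the common support of $q$ and $q'$. Then $|\rho|\le\eta$, and $\rho$ vanishes outside the group.

We first bound the Kullback–Leibler divergence between the algorithm's two transcripts. The function $f(v,w)=v\ln(v/w)-v+w$ satisfies $0\le f(v,w)\le(v-w)^2/w$. By Lemma A.4, the $n$ previews contribute $O(1/n)$. For one query,
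$$
\begin{aligned}
q(k)\,\mathrm{KL}\big(q(\cdot\mid k)\,\|\,q'(\cdot\mid k)\big)
&=\sum_xf\big(q(x,k),q'(x,k)\big)-f\big(q(k),q'(k)\big)\\
&\le2\sum_xq(x,k)\rho(x,k)^2.
\end{aligned}
$$
In Construction 2, Lemma A.4 shows that the sum of $\rho^2$ over all nodes with nonzero preview has expectation at most $1/n$. In both constructions, the chain rule therefore bounds the divergence by
$$o(1)+2E_p\sum_{v\text{ queried}}\rho(x_v,k_v)^2\le o(1)+2\eta^2Q/g\le\tfrac18+o(1).$$
By Pinsker's inequality and Lemma A.3, the crawler's outputs under $p$ and $p'$ are within total variation distance $1/4+o(1)$.

Let $a$ be the first degree of the perturbed group. The count $n_a$ is binomial. Its mean is $m_0=\Theta(nP/g)$ under $p$ and $(1+\eta/C)m_0$ under $p'$. Moreover,
$$\eta^2m_0=\Omega\big(\min\{nP/g,\ nP/Q\}\big)\to\infty.$$
By Chebyshev's inequality, under either law $n_a$ is within a factor $1\pm o(\eta)$ of its mean with probability $1-o(1)$.

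Suppose that $\mathrm{NRMSE}(a)\le\eta/(100C)$ for every sequence in $\mathcal P_\beta$ with $n_a>0$. By Lemma A.1 and Markov's inequality, under either law the relative error is at most $\eta/(10C)$ with probability at least $0.99-o(1)$. Comparing $n\hat\theta_a$ with $(1+\eta/(2C))m_0$ then identifies the law with that probability. This contradicts the total variation bound.

Hence $R(B,d)\ge\eta/(100C)$. Finally, $nP/(\lambda Q)\to\infty$, so the definition of $g$ and Lemma A.5 give
$$\eta^2=\Omega\big(\min\{1,d/Q\}\big)=\Omega\Big(\min\Big\{1,\frac{\varphi(d)}{\lambda^AB}\Big\}\Big)$$
for some constant $A$. ∎

*Proof of Proposition 6.1.* Take $u=h=n/B$ and $s=\lambda B/n$. In Lemma A.3, expose only the requested edge. At most $B=o(sn)$ edges are exposed, so Lemma A.2 is not needed. We have $sd\ll1$, and the corresponding cases of Lemmas A.4 and A.5 hold for every $\beta>2$. The preceding proof then applies unchanged. ∎
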